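# The Number of Boolean Penalty Evaluations in Zero-One Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Boolean Penalty method solves a constrained 0–1 program through a sequence of unconstrained min–max problems. Its known bound, $\log_2(\Delta/\varepsilon)+1$ iterations for initial gap $\Delta$ and precision $\varepsilon$, grows without limit as $\varepsilon\to0$. We consider objectives that are real linear combinations of $N$ zero-one valued functions, such as polynomials with $N$ monomials, under arbitrary constraints. Our algorithm finds an exact optimum with $\frac12N\log_2N+O(N\log\log N)$ exact evaluations of the penalty, whatever the coefficients. A matching lower bound holds, already for linear objectives, for randomized methods that see the problem only through the penalty and cannot control how ties are broken. In this model the optimal number of evaluations is asymptotically $\min\{\log_2(\Delta/\varepsilon),\frac12N\log_2N\}$.

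**Key words:** 0–1 nonlinear programming; Discrete penalty; Strongly polynomial bound; Oracle complexity

## 1. Introduction

We study the number of unconstrained subproblems needed to solve

$$\text{(PNLC-01):}\quad f^*=\text{Minimize } f(x)\quad\text{s.t.: } F_i(x)\le0,\ i=1,\dots,m,\quad x\in B^n=\{0,1\}^n .$$

We assume that the problem is feasible and that bounds $\underline t\le f^*\le\bar t$ are given. We write $\Delta=\bar t-\underline t$ and $\log=\log_2$. A point $x\in B^n$ is $\varepsilon$-optimal if $f(x)\le f^*+\varepsilon$ and $F_i(x)\le\varepsilon$ for all $i$.

Mauricio and Maculan [14] characterized $f^*$ as the smallest root of the Boolean Penalty

$$h^r(t)=\min_{x\in B^n}\max\{f(x)-t,F_1(x),\dots,F_m(x)\}.$$

For convex Lipschitz data, their bisection algorithm finds an $\varepsilon$-optimal solution within $\log(\Delta/\varepsilon)+1$ iterations [14, Theorem 8]. For $\varepsilon=0$ they prove finite termination [14, Theorem 7], but the number of iterations depends on the numerical data and is unbounded even for $n=1$.

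Similar root-finding schemes are standard in convex optimization [2, 11]. For rational coefficients given explicitly, the dependence on the data can be removed by changing the objective. The algorithm of Frank and Tardos [8] replaces its $N$ coefficients by equivalent integers of $O(N^3)$ bits, after which bisection takes $O(N^3)$ steps. Equivalent coefficients of $O(N\log N)$ bits exist, but the proofs give no polynomial algorithm to find them, see [7, 12]. For linear fractional 0–1 problems, Newton's method is strongly polynomial [16], and a look-ahead version takes $O(N\log N)$ iterations [6]. These analyses use the concavity of the value function, whereas $h^r$ is in general neither convex nor concave. Bounds for a different oracle, which compares two feasible solutions, are given in [5].

This paper is organized as follows. Section 2 shows that the differences between values of an objective with $N$ terms (Definition 2.1) have few orders of magnitude. Section 3 uses this to find an exact optimum with

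$$\tfrac12N\log N+O(N\log\log N)$$

evaluations of $h^r$. The algorithm does not modify $f$ or read its coefficients, and it needs no convexity. The same run also meets the bound of [14] up to a factor $1+O(1/\log N)$ and an additive constant. Section 4 proves a lower bound of $\frac12N\log N-O(N\log\log N)$ for methods that see the problem only through $h^r$ and its minimizers, with ties broken adversarially. It then determines the asymptotic complexity in that model for every precision. Section 5 concludes.

## 2. The Boolean Penalty function

### 2.1. DEFINITIONS

Let $G(x)=\max_iF_i(x)$ and $H(x;t)=\max\{f(x)-t,G(x)\}$. An *evaluation* at the level $t$ returns an arbitrary minimizer $x(t)$ of $H(\cdot\,;t)$ on $B^n$, together with the values of $f$ and the $F_i$ at $x(t)$. Thus $h^r(t)=H(x(t);t)$.

DEFINITION 2.1. The objective *has $N$ terms* if there are real numbers $c_j$ and functions $\phi_j:B^n\to\{0,1\}$ such that

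$$f(x)=c_0+\sum_{j=1}^Nc_j\phi_j(x)\qquad\forall x\in B^n .$$

A polynomial with $N$ nonconstant monomials has $N$ terms. Any function of $\sum_ix_i$ has $n$ terms. A maximum of $k$ affine functions has $k(n+1)$ terms, as one sees by multiplying each piece by the indicator that it is the first to attain the maximum. The five test objectives of [14] have $O(n)$ terms.

Parts (i) and (ii) of the next lemma are from [14]. Part (iii) lets us use the infeasible minimizers as well.

LEMMA 1.

*(i) If $h^r(t)\le0$, then $x(t)$ is feasible and $f^*\le f(x(t))\le t$.*

*(ii) If $h^r(t)>0$, then $f(x(t))\le t+h^r(t)\le f^*$.*

*(iii) If $h^r(t)<h^r(s)$, then $f(x(t))\ge s+h^r(s)$.*

*Proof.* Part (i) and the first inequality of (ii) follow from the definition. If $x^*$ is optimal and $h^r(t)>0$, then $h^r(t)\le\max\{f^*-t,G(x^*)\}$ and $G(x^*)\le0$, so $h^r(t)\le f^*-t$. For (iii), we have $G(x(t))\le h^r(t)<h^r(s)\le H(x(t);s)$. Hence $H(x(t);s)=f(x(t))-s$, and the claim follows. ∎

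In particular, $h^r(t)\le0$ if and only if $t\ge f^*$.

### 2.2. THE DIFFERENCES OF THE OBJECTIVE

Define

$$\mathcal D=\{f(x)-f(x'):x,x'\in B^n,\ f(x)>f(x')\},\qquad \Lambda_N=\tfrac N2\log\big(N\log(4N)\big)+2N .$$

A lemma of Goemans (see [6, 9, 16]) bounds by $O(N\log N)$ the length of a geometrically decreasing sequence of signed subset sums of $N$ numbers. We need the following covering form of it.

LEMMA 2. *If $f$ has $N$ terms, then $\{\log d:d\in\mathcal D\}$ is covered by at most $N$ closed intervals of total length at most $\Lambda_N$.*

*Proof.* Assume $\mathcal D\ne\emptyset$. Let $d_1=\min\mathcal D$, and let $d_{j+1}$ be the least element of $\mathcal D$ that is at least $2d_j$, as long as one exists. This gives $d_1<\dots<d_L$ with $\mathcal D\subset\bigcup_j[d_j,2d_j)$. Put $S_j=d_1^2+\dots+d_j^2$. Then

$$d_j^2\le S_j\le\tfrac43d_j^2,\qquad S_j/S_{j-1}\ge4\quad(j\ge2).\tag{1}$$

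Write $d_j=c\cdot y_j$ with $c=(c_1,\dots,c_N)$ and $y_j\in\{-1,0,1\}^N$. Let $I$ be the set of indices $j$ for which $y_j$ is not in the span of $y_1,\dots,y_{j-1}$. Then $1\in I$ and $\nu:=|I|\le N$.

(i) We first prove

$$\prod_{j\notin I}S_j/S_{j-1}\le L^{\nu}.\tag{2}$$

Choose $\nu$ coordinates such that the projection onto them is injective on the span of the $y_j$. Let $z_j\in\{-1,0,1\}^\nu$ be the projection of $y_j$. The $z_j$ and the $y_j$ satisfy the same linear relations. Set

$$M_j=\sum_{i\in I\cup\{1,\dots,j\}}z_iz_i^T,\qquad j=0,\dots,L .$$

These are positive definite integer matrices, so $\det M_0\ge1$. Hadamard's inequality gives $\det M_L\le L^\nu$. If $j\in I$, then $M_j=M_{j-1}$.

Let $j\notin I$, and put $\lambda_i=z_i^TM_{j-1}^{-1}z_j$ for $i\in I\cup\{1,\dots,j-1\}$. Then

$$\sum_i\lambda_iz_i=z_j,\qquad\frac{\det M_j}{\det M_{j-1}}=1+z_j^TM_{j-1}^{-1}z_j=1+\sum_i\lambda_i^2 .$$

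We have $\lambda_i=0$ for $i>j$. Otherwise the largest $i$ with $\lambda_i\ne0$ would belong to $I$, and $z_i$ would be a combination of earlier vectors. Therefore $d_j=\sum_{i<j}\lambda_id_i$, and the Cauchy–Schwarz inequality gives $\sum_i\lambda_i^2\ge d_j^2/S_{j-1}$. Thus $\det M_j/\det M_{j-1}\ge S_j/S_{j-1}$. Multiplying over $j\notin I$ proves (2).

(ii) From (1) and (2), $4^{L-\nu}\le L^\nu$, so $L/N\le1+\frac12\log N+\frac12\log(L/N)$. Since $\log(L/N)\le L/N$, we obtain $L\le N\log(4N)$.

(iii) Split $\{1,\dots,L\}$ into $\nu$ runs of consecutive indices, each starting at an element of $I$. To the run $\{i,\dots,j\}$ assign the interval $[\log d_i,\,1+\log d_j]$. These intervals cover the required set. By (1), each has length at most $2+\frac12\log(S_j/S_i)$. By (2), their total length is at most $2\nu+\frac\nu2\log L\le\Lambda_N$. ∎

## 3. A Boolean Penalty algorithm

### 3.1. ALGORITHM

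A one-variable example shows what must be avoided. Take $f(x)=x$, $F_1(x)=\eta(1-x)$ and $[\underline t,\bar t]=[0,1]$, with $\eta>0$ small. For $0\le t<1-\eta$ the minimizer is the infeasible point $0$, and $h^r(t)=\eta$. Bisection therefore needs about $\log(1/\eta)$ steps, spent on gaps much smaller than the only element of $\mathcal D$. Our algorithm detects such ranges and skips them.

Fix an integer $b\ge2$ and put

$$q=2^b,\qquad K=2^{q/2},\qquad\gamma=\log(1+1/q).$$

Since $\gamma<1/3$ and $\gamma\le1.45/q$, we have $1/(1-\gamma)\le1+3/q$.

The algorithm keeps a feasible point $\bar x$, its value $u=f(\bar x)$, a lower bound $l$, a number $\delta>0$ and a list $\mathcal L\subset\mathcal D$. We call $u-l$ the *gap*.

**Procedure TEST$(t)$.** Evaluate $h^r(t)$.

- If $h^r(t)\le0$, the test *succeeds*. If also $f(x(t))<u$, set $\bar x:=x(t)$ and $u:=f(\bar x)$.
- If $h^r(t)>0$, the test *fails*. If also $t+h^r(t)>l$, set $l:=t+h^r(t)$ and $\delta:=h^r(t)$.
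- If now $u-l\le\varepsilon$, STOP and return $\bar x$.

ALGORITHM 3.1.

(0) *Initialization.* Choose $\varepsilon\ge0$. Evaluate $h^r(\underline t)$. If $h^r(\underline t)\le0$, STOP and return $x(\underline t)$. Otherwise set $l:=\underline t+h^r(\underline t)$, $\delta:=h^r(\underline t)$, $u:=+\infty$ and $\mathcal L:=\emptyset$, and call TEST$(\bar t)$.

(1) *Shifted bisection.* Set $U:=u$, $W:=u-l$ and
$$s_j:=\big((1+1/q)2^{-j}-1/q\big)W,\qquad j=0,\dots,b .$$
For $j=1,\dots,b$, call TEST$(U-s_j)$. At the first success, go to (1).

(2) *Search on the exponent.* By binary search with $b$ tests, find the least $i\in\{1,\dots,q-1\}$ for which TEST$(U-2^{-i}s_b)$ succeeds, or find that there is none. If there is one, go to (1).

(3) *Jump.* Set $w:=u-l$. If $\mathcal L$ has an element smaller than $w/K$, let $d$ be the largest such element and set $\sigma:=Kd$. Otherwise set $\sigma:=\min\{\delta,w\}$. Call TEST$(U-\sigma)$. If it succeeds, add $U-f(x(U-\sigma))$ to $\mathcal L$. Go to (1).

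REMARK 3.1.

(1) By Lemma 1, $l\le f^*\le u$ throughout, so the returned point is feasible and $\varepsilon$-optimal. After a success at $t$ we have $u\le t$, and after a failure we have $l>t$. Moreover, $l=s+h^r(s)$ and $\delta=h^r(s)$ for some earlier level $s$.

(2) We have $s_0=W$ and $s_b=W/q^2$. In Step 2 success is monotone in $i$ and there are $q=2^b$ outcomes, so $b$ tests suffice. Step 3 is reached only if every test since $U$ was set has failed, and then $u=U$.

(3) Apart from scanning $\mathcal L$, each evaluation requires $O(1)$ arithmetic operations. All levels lie in $[\underline t,\bar t]$. If $\underline t$, $\bar t$ and the values of $f$ and the $F_i$ on $B^n$ have a common denominator, each test multiplies the denominator in use by at most $2^{O(q)}$.

(4) Searching on an exponent goes back to unbounded search [3]. Moving the bisection point within a worst-case budget appears in [15]. Step 3 is related to the look-ahead step of [6].

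### 3.2. CONVERGENCE ANALYSIS

A *round* starts each time Step 1 is entered, and it has at most $2b+1$ tests. A round during which the algorithm does not stop is *short* if it ends in Step 1 or 2, and *long* if it reaches Step 3.

LEMMA 3. *After $k\ge1$ tests of a round, the gap is at most $(1+1/q)2^{-k}W$. On entering Step 3 it is at most $W/K^2$.*

*Proof.* After $k$ failures in Step 1 the gap is at most $s_k\le2^{-k}W$. After a first success at test $k$ of Step 1 it is at most $s_{k-1}-s_k=(1+1/q)2^{-k}W$. In Step 2 we have $k\le2b$, and the gap is at most $s_b=2^{-2b}W$. On entering Step 3 the test with $i=q-1$ has failed, so the gap is at most $2^{1-q}W/q^2$. This is at most both $2^{-2b-1}W$ and $2^{-q}W=W/K^2$. ∎

LEMMA 4. *If $f$ has $N$ terms, the short rounds contain in total at most*

$$(1+3/q)\big(\Lambda_N+(b+1)N\big)+4bN$$

*tests.*

*Proof.* Consider a short round with $k$ tests. We assign to it a number $\omega<W$ such that the final gap is at most $\omega$ and

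$$\log(W/\omega)\ge k-\gamma,\qquad \omega/(2q)<U-f^*\le W.\tag{3}$$

If the round ends in Step 1, take $\omega=(1+1/q)2^{-k}W$. Since $k\le b$, the success gives $U-f^*\ge s_k=\omega-W/q\ge\omega/(q+1)$.

If it ends in Step 2 with index $i$, take $\omega=2^{-i}s_b$. Here $k=2b$. There was a success at $U-\omega$ and a failure at $U-2\omega$, so the final gap is at most $\omega$ and $U-f^*\ge\omega$. Thus (3) holds in both cases.

Since the gap never increases, the intervals $J=(\log\omega,\log W]$ of different short rounds are disjoint. Extend each interval of Lemma 2 to the right by $b+1=\log(2q)$. As $U-f^*\in\mathcal D$, (3) shows that every $J$ meets an extended interval. Hence $J$ lies in an extended interval or contains an endpoint of one.

At most $2N$ rounds are of the second kind, and each has at most $2b$ tests. A round of the first kind with $k$ tests has $|J|\ge k-\gamma\ge(1-\gamma)k$, and the lengths of these intervals $J$ sum to at most $\Lambda_N+(b+1)N$. ∎

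LEMMA 5. *If $f$ has $N$ terms, there are at most $2(N+2\Lambda_N/q)$ long rounds.*

*Proof.* Call a family of positive numbers *separated* if, for any two members, the larger is at least $K$ times the smaller. By Lemma 2, a separated family in $\mathcal D$ has at most $P=N+\Lambda_N/\log K=N+2\Lambda_N/q$ members.

For a long round, let $w$ and $w'>0$ be the gaps before and after the test of Step 3. The round is of *type A* if $[w'/K,\,w]$ meets $\mathcal D$, and of *type B* otherwise.

(i) *There are at most $P$ rounds of type A.* For each, choose an element of $\mathcal D\cap[w'/K,w]$. By Lemma 3, any later long round enters Step 3 with gap at most $w'/K^2$. The chosen elements are therefore separated.

(ii) *If the test of Step 3 fails, the round is of type A.* Put $t=U-\sigma$. Since $\sigma\le w$, we have $t\ge l$, so $w'=\sigma-h^r(t)$.

If $\sigma$ was set to $Kd$, then $w'<Kd$, and $d\in\mathcal D$ lies in $[w'/K,w]$.

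Otherwise $h^r(t)<\sigma\le\delta=h^r(s)$, where $l=s+h^r(s)$ is the lower bound before the test. Parts (ii) and (iii) of Lemma 1 give $l\le f(x(t))\le t+h^r(t)$. Hence $U-f(x(t))$ lies in $[w',w]$, and it belongs to $\mathcal D$.

(iii) *There are at most $P$ rounds of type B.* By (ii), such a round adds to $\mathcal L$ a number $g\in\mathcal D$, and $\sigma\le g\le w$. As the round is not of type A, $g<w'/K\le w/K$.

Let $g_0$ be the number added by an earlier round of type B. It also lies outside $[w'/K,w]$. If $g_0>w$, then $g_0>Kg$. If $g_0<w'/K$, then $g_0$ was a candidate for $d$, so $g\ge\sigma=Kd\ge Kg_0$. The numbers added in rounds of type B are therefore separated. ∎

The following theorem is the main result.

THEOREM 1. *Let $f,F_1,\dots,F_m$ be arbitrary real functions on $B^n$, let PNLC-01 be feasible, and let $\underline t\le f^*\le\bar t$. Algorithm 3.1 returns a feasible point $\bar x$ with $f(\bar x)\le f^*+\varepsilon$. Its number $Q$ of evaluations satisfies both of the following bounds.*

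*(i) If $0<\varepsilon\le\Delta$, then $Q\le(1+3/q)\log(\Delta/\varepsilon)+3$.*

*(ii) If $f$ has $N$ terms, then for every $\varepsilon\ge0$,*
$$Q\le(1+12b/q)\Lambda_N+16bN .$$

*In particular, if $\varepsilon=0$ and $q$ is the least power of two with $q\ge\max\{4,\log N\}$, an optimal solution is found with $\frac12N\log N+O(N\log\log N)$ evaluations.*

*Proof.* Correctness was noted in Remark 3.1.

(i) Step 0 uses at most two evaluations and leaves a gap of at most $\Delta$. By Lemma 3, after $k$ further tests the gap is at most $2^{-(1-\gamma)k}\Delta$. This is at most $\varepsilon$ for $k=\lceil(1+3/q)\log(\Delta/\varepsilon)\rceil$.

(ii) Lemmas 4 and 5 bound the number of rounds in which the algorithm does not stop, so it stops. Adding Step 0, the last round, the short rounds and the long rounds gives

$$Q\le2+(2b+1)+(1+3/q)\big(\Lambda_N+(b+1)N\big)+4bN+2(2b+1)(N+2\Lambda_N/q).$$

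The coefficient of $\Lambda_N$ is $1+(8b+7)/q\le1+12b/q$. The remaining terms sum to at most $(12b+7)N\le16bN$.

For the stated choice of $q$ we have $b=O(\log\log N)$ and $\Lambda_N/q=O(N)$, which gives the last assertion. ∎

The algorithm uses $N$ only in the choice of $q$. With $q=4$ it needs no knowledge of $N$ and makes $O(N\log N)$ evaluations.

## 4. Lower bounds

A *penalty method* receives $n,N,\underline t,\bar t$ and $\varepsilon$. It chooses levels adaptively, possibly at random, and finally outputs a point of $B^n$. It learns about the problem only through evaluations, and it must work whichever minimizers are returned. Algorithm 3.1 and both algorithms of [14] are penalty methods.

We specify functions by their values on $B^n$. This keeps us within the convex Lipschitz class of [14]. Indeed, any $g:B^n\to R$ is the restriction of

$$x\mapsto\max_{v\in B^n}\Big\{g(v)-C\sum_i\big(v_i(1-x_i)+(1-v_i)x_i\big)\Big\},\qquad C=\max g-\min g .$$

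### 4.1. TEST PROBLEMS

The coefficients below come from the Fourier construction used for coin weighing [4, 13] and for threshold gates with large weights [1, 10]. We use several interleaved copies of it and add offsets that conceal the optimal value.

Fix integers $k\ge2$ and $r\ge1$, and put $p=2^k-1$. List the nonempty subsets of $\{1,\dots,k\}$ as $\alpha_1,\dots,\alpha_p$, in order of nondecreasing cardinality. A *position* is a pair $(j,\rho)$ with $1\le j\le p$ and $1\le\rho\le r$. We identify it with the number $e=(j-1)r+\rho$, which ranges from $1$ to $E=pr$. The $r$ positions with the same $j$ form *group $j$*. Define

$$R_e=2^{|\alpha_j|-1},\qquad A_1=2^{k+1},\qquad A_{e+1}=8R_eA_e,\qquad M=\prod_{e=1}^ER_e .$$

Since $A_{e+1}\ge8A_e$,

$$\sum_{e'<e}A_{e'}\le A_e/7,\qquad\sum_{e'<e}R_{e'}A_{e'}\le A_e/7.\tag{4}$$

For $1\le\rho\le r$ and $Z\subseteq\{1,\dots,k\}$, introduce a variable $y_{\rho,Z}$ with the integer coefficient

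$$a_{\rho,Z}=\sum_{i=1}^p(-1)^{|\alpha_i\cap Z|}\,2^{|\alpha_i|-k}A_{(i,\rho)} .\tag{5}$$

Let $e=(j,\rho)$. Each of the $R_e$ subsets $\beta\subseteq\alpha_j$ of even cardinality defines a *cell* $\{(\rho,Z):Z\cap\alpha_j=\beta\}$, and these cells are disjoint. Order them arbitrarily. For $0\le i<R_e$, let $Y_e(i)$ be the indicator vector of the union of the first $i$ cells, and put $v_e(i)=a\cdot Y_e(i)$.

A *word* is an integer vector $\theta=(\theta_1,\dots,\theta_E)$ with $0\le\theta_e<R_e$. There are $M$ words. We order them lexicographically, with the last position most significant, and put $V(\theta)=\sum_ev_e(\theta_e)$.

LEMMA 6. *We have $0\le V(\theta)<A_{E+1}$. If $\eta>\theta$, then $V(\eta)\ge V(\theta)+2$.*

*Proof.* Sum (5) over a cell of $e=(j,\rho)$. The terms with $\alpha_i\not\subseteq\alpha_j$ cancel. The term $i=j$ contributes $A_e$. Each $\alpha_i\subsetneq\alpha_j$ has $i<j$ and contributes $\pm2^{|\alpha_i|-|\alpha_j|}A_{(i,\rho)}$. By (4), the sum lies in $[A_e/2,3A_e/2]$. Thus $v_e(0)=0$ and every increment of $v_e$ lies in this interval. The first claim now follows from (4).

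If $e$ is the highest position at which $\eta$ and $\theta$ differ, then

$$V(\eta)-V(\theta)\ge\tfrac12A_e-\tfrac32\sum_{e'<e}R_{e'}A_{e'}\ge\tfrac27A_e>2 .\qquad∎$$

Write $\theta^j$ for the digits of $\theta$ in group $j$. For a tuple $\xi$ of digits for group $j$, put $Y^j(\xi)=\sum_\rho Y_{(j,\rho)}(\xi_\rho)$. This is a 0–1 vector, because different $\rho$ use different variables.

Add variables $z=(z_0,\dots,z_p)$, with unit vectors $\mathbf e_0,\dots,\mathbf e_p$, and two further variables with coefficient zero. The total is $n=(r+1)2^k+2$. For each word $\theta$ and each $\pi\in B^2$ we define a problem.

- **Objective.**
$$f=a\cdot y+\sum_{j=0}^pc_jz_j,\qquad c_j=\sum_{e>jr}v_e(\theta_e)\ge0 .$$
- **Constraint.** $F_1=0$ at $x^*=(0,\mathbf e_0,\pi)$ and at the points $x^{j,\xi}=(Y^j(\xi),\mathbf e_j,0)$ with $1\le j\le p$ and $\xi>\theta^j$. Elsewhere on $B^n$, $F_1=1$.
- **Bounds.** $\underline t=0$ and $\bar t=A_{E+1}$.

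We have $f(x^*)=V(\theta)$. Also, $f(x^{j,\xi})$ is the value under $V$ of the word that agrees with $\theta$ above group $j$, equals $\xi$ in group $j$, and is zero below. By Lemma 6, $x^*$ is the only $\frac12$-optimal point.

Fix a 0–1 vector $y^0$ minimizing $a\cdot y$. The point $x^0=(y^0,0,0)$ is infeasible and minimizes $f$ on $B^n$. Neither it nor its value depends on $(\theta,\pi)$.

LEMMA 7. *The following rule returns a minimizer of $H(\cdot\,;t)$.*

*(a) If $t<V(\theta)-1$, return $x^0$.*

*(b) If $t\ge V(\theta)-1$ and no word $\eta>\theta$ has $V(\eta)\le t$, return $x^*$.*

*(c) Otherwise, let $\eta$ be the largest word with $V(\eta)\le t$, and let $j$ be the highest group in which $\eta$ and $\theta$ differ. Return $x^{j,\eta^j}$.*

*In case (c), the point returned and its function values depend only on $t$ and $j$.*

*Proof.* (a) The point $x^0$ minimizes $H$ among infeasible points. Every feasible point has $H\ge V(\theta)-t\ge\max\{f(x^0)-t,1\}=H(x^0;t)$.

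(b) The point $x^*$ minimizes $H$ among feasible points, and $H(x^*;t)\le1$. Every infeasible point has $H\ge1$.

(c) Here $\eta>\theta$, so $\eta^j>\theta^j$ and the point is feasible. Its objective value is $V$ of the word obtained from $\eta$ by setting the groups below $j$ to zero. This value depends only on $t$ and $j$, and it is at most $t$. Hence $H=0$ at the point, while $H\ge F_1\ge0$ everywhere. ∎

### 4.2. NUMBER OF EVALUATIONS

THEOREM 2. *For every sufficiently large $N$ there is a family of problems with at most $N$ variables, a linear objective with integer coefficients, and one constraint, having common bounds with $\log(2\Delta)\le\frac12N\log N+4N$, for which the following holds. If a penalty method makes at most $Q$ evaluations and finds a $\frac12$-optimal solution of each member with probability at least $\frac12$, then*

$$Q\ge\tfrac12N\log N-\tfrac12N\log\log N-O(N).$$

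*Proof.* Use the problems of Section 4.1 and the answers of Lemma 7. Call an answer of type (b) a *hit*. We first consider a deterministic method.

(i) *Counting histories.* Consider a history of $i$ answers without a hit. Let $\mu_s$ be the least group index among the answers of type (c) in the first $s$ steps, with $\mu_s=p$ if there is none. The first $s$ answers determine the digits of $\theta$ in all groups above $\mu_s$. Indeed, these digits agree with those of the word $\eta$ at a step attaining $\mu_s$.

We claim that answer $s+1$ is determined by the first $s$ answers, by $\mu_{s+1}$, and by one bit saying whether its type is (a) or (c). The level $t$ is determined by the first $s$ answers, and the claim is clear for type (a). For type (c), $\eta$ is determined by $t$, and it suffices to identify $j$. If $\eta$ differs from the known digits above group $\mu_s$, then $j$ is the highest group with such a difference. Otherwise $j\le\mu_s$, and so $j=\mu_{s+1}$.

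There are at most $(i+1)^p$ nonincreasing sequences $\mu_1,\dots,\mu_i$ in $\{1,\dots,p\}$. Over the whole family, there are therefore at most $2^i(i+1)^p$ histories of length $i$ without a hit. At most $2^QQ^p$ such histories have length less than $Q$.

(ii) *Probability of success.* A given level $t$ is a hit for at most two words: the largest word with $V(\theta)\le t$, and the word, if any, with $t<V(\theta)\le t+1$. Answers before the first hit do not depend on $\pi$. So at most $2^{Q+1}Q^p$ words lead to a hit within $Q$ evaluations. Without a hit, the output does not depend on $\pi$. For uniformly random $(\theta,\pi)$, the probability of outputting $x^*$ is thus at most

$$\tfrac14+2^{Q+1}Q^p/M .$$

Averaging over the random choices extends this bound to randomized methods. Success with probability $\frac12$ therefore requires

$$Q+3+p\log Q\ge\log M.\tag{6}$$

(iii) *Parameters.* Choose $k$ with $N/(2\log N)<2^k\le N/\log N$, and put $r=\lfloor(N-2)/2^k\rfloor-1$. Then $n\le N$ and $r2^k\ge N-2-2N/\log N$. Moreover,

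$$\log M=r\sum_{j=1}^p(|\alpha_j|-1)=r(k2^{k-1}-2^k+1).$$

It follows that

$$\tfrac12N\log N-\tfrac12N\log\log N-O(N)\le\log M\le\tfrac12N\log N .$$

Also $\log(2\Delta)=k+2+3E+\log M\le\frac12N\log N+4N$. We may assume $Q\le N^2$. Then $p\log Q\le2N$, and (6) proves the theorem. ∎

Theorems 1 and 2 together settle every precision. For $0\le\tau\le\infty$, let $Q(N,\tau)$ be the least worst-case number of evaluations with which a penalty method finds an $\varepsilon$-optimal solution of every feasible problem whose objective has $N$ terms and for which $\log(\Delta/\varepsilon)\le\tau$. The case $\tau=\infty$ allows $\varepsilon=0$.

COROLLARY 1. *Let $T=\min\{\tau,\frac12N\log N\}$. As $T\to\infty$,*

$$Q(N,\tau)=\Big(1+O\Big(\frac{\log\log T}{\log T}\Big)\Big)\,T .$$

*The same holds for randomized methods with success probability $\frac12$.*

*Proof.* If $T=\tau$, Theorem 1(i) with $q\ge3\tau$ gives $Q(N,\tau)\le\tau+4$. Otherwise the upper bound is the last assertion of Theorem 1.

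For the lower bound, let $N'$ be the largest integer with $\frac12N'\log N'+4N'\le T$. Then $N'\le N$, $N'=\Theta(T/\log T)$ and $\frac12N'\log N'=T-O(N')$. The family of Theorem 2 for $N'$, with $\varepsilon=\frac12$, has $\log(\Delta/\varepsilon)\le\tau$. It requires $T-O(N'\log\log N')$ evaluations. ∎

The construction also covers methods that may sample the functions, and objectives of higher degree. A *literal* is a variable $x_i$ or its complement $1-x_i$.

THEOREM 3.

*(i) The lower bound on $Q$ in Theorem 2 holds for a family with at most $3N$ variables, whose objectives are linear combinations of at most $N$ products of literals, even if the method may also compute $f$ and $F_1$ at $2^{N/2}$ points of $B^n$ of its choice.*

*(ii) Fix $d\ge1$. For objectives that agree on $B^n$ with a polynomial of degree at most $d$, the least worst-case number of evaluations with which a penalty method finds an optimal solution is $\Theta(n^d\log n)$.*

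*Proof.* (i) Replace the last two variables by two blocks of $N$ variables each, called the *key* and the *tag*. Choose keys $\kappa_0,\dots,\kappa_p$, and one tag for each of $x^*$ and the $x^{j,\xi}$, independently and uniformly in $B^N$. Multiply the term $c_jz_j$ by the product of literals expressing that the key equals $\kappa_j$. The feasible point $x^{j,\xi}$ now carries the key $\kappa_j$ and its own tag, and $x^*$ carries $\kappa_0$ and its own tag.

Lemma 7 remains valid. Fix all keys and tags except the tag of $x^*$. The proof of Theorem 2 then bounds the success probability of a penalty method by $2^{-N}+2^{Q+1}Q^p/M$.

A method that also computes function values can be simulated by a penalty method, as follows. Once a feasible point with $z=\mathbf e_j$ has been returned, both $\kappa_j$ and $c_j$ are known. Answer a request for $f$ by omitting the terms whose index $j$ has not yet appeared. Answer a request for $F_1$ by $0$ at feasible points already returned, and by $1$ elsewhere.

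Such an answer is wrong only if the requested point carries a key $\kappa_j$ whose index has not yet appeared, or is a feasible point not yet returned. Given $\theta$ and the simulated history, the unrevealed keys and tags are uniform. The blocks $(y,z)$ of a point match at most one feasible point. Each answer is therefore wrong with probability at most $(p+2)2^{-N}\le N2^{-N}$.

The success probabilities of the two methods thus differ by at most $N2^{-N/2}$. For large $N$ we have $2^{-N}+N2^{-N/2}\le\frac14$, so (6) follows again.

(ii) Such an objective has at most $n^d$ terms, so Theorem 1 gives the upper bound. For $d=1$ the lower bound is Theorem 2.

Let $d\ge2$, and choose $k,r$ as in Theorem 2 for $N=\lfloor n/2\rfloor$. Take $d-1$ disjoint sets of $\lfloor n/(2d)\rfloor$ new variables. Let $\psi_1,\dots,\psi_S$ be the products of one variable from each set, so that $S=\Theta(n^{d-1})$.

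Concatenate $S$ copies of the list of positions, continuing the recursion for $A_e$. Formula (5), applied to copy $s$, gives a vector $a^s$, which defines $v_e$ for the positions of that copy. There are now $Sp$ groups and $M^S$ words. Let $c_{s,j}$ be the sum of $v_e(\theta_e)$ over all positions after group $j$ of copy $s$, and put

$$f=V(\theta)z_0+\sum_{s=1}^S\psi_s\cdot\Big(a^s\cdot y+\sum_{j=1}^pc_{s,j}z_j\Big).$$

This polynomial has degree at most $d$. In the feasible points belonging to copy $s$, the new variables equal to $1$ are exactly those of $\psi_s$. In $x^*$ they all vanish. Unused variables are $0$ at every feasible point. For $x^0$ take a fixed minimizer of $\sum_s\psi_s\,a^s\cdot y$ with $z=0$.

Lemmas 6 and 7 and the counting argument apply unchanged, and (6) becomes

$$Q+3+Sp\log Q\ge S\log M .$$

We may assume $Q\le n^{d+1}$. Then $Sp\log Q=O(n^d)$, while $S\log M=\Omega(n^d\log n)$. ∎

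## 5. Conclusion

For an objective with $N$ terms, $\frac12N\log N+O(N\log\log N)$ evaluations of the Boolean Penalty give an exact optimum, independently of the coefficients, the constraints and the initial gap. Among penalty methods this is optimal up to the second-order term. Bisection is asymptotically optimal among them while $\log(\Delta/\varepsilon)$ stays below $\frac12N\log N$, and further precision does not raise the leading term.

These bounds count evaluations, each of which is NP-hard in general, and we have made no numerical experiments. The lower bounds do not cover methods that read the formula for $f$. Such a method could sort all $2^n$ objective values and then finish with $n+1$ evaluations. We leave open whether explicit coefficients allow $o(N\log N)$ evaluations with only polynomial work between them.
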